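\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{defin}{\sc Definition}[section]
\newtheorem{definition}[defin]{\sc Definition}
\newtheorem{theorem}[defin]{\sc Theorem}
\newtheorem{lemma}[defin]{\sc Lemma}
\newtheorem{proposition}[defin]{\sc Proposition}
\newtheorem{example}[defin]{\sc Example}
\newenvironment{proof}[1][Proof]{\textbf{#1:} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}

\begin{document}
\title{Commitment Payoffs under Incomplete Information on the Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A patient player in a repeated game often cannot obtain in equilibrium what he could obtain by committing to a strategy. Reputation theory closes this gap by adding types who are committed, or who have different stage payoffs. We show that uncertainty about the discount factor is enough. We consider two-player games with independent private discount factors, public lotteries, and a separate public signal that statistically identifies each player's action. The opponent is either myopic or monitored with noise, and a nondegeneracy condition is imposed in each case. Suppose that the player's discount factor has a density on $[0,1)$ whose logarithm is integrable, such as the uniform density. Then, as his discount factor goes to 1, his highest equilibrium payoff converges to the payoff he would get if he could commit and knew the opponent's discount factor. Against a myopic opponent, his set of equilibrium payoffs converges to the interval between his worst one-shot equilibrium payoff and his mixed Stackelberg payoff. The entire gain may disappear if his discount factor is commonly known to be bounded away from 1.
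\end{abstract}

\section{Introduction}

Long relationships make promises credible, but only up to a point. A player who promises to randomize must be willing to take the worst of the actions among which he randomizes. A player whose actions are observed with noise must sometimes be punished for bad luck. These costs do not vanish with patience: Fudenberg, Kreps, and Maskin (1990) and Fudenberg and Levine (1994) showed that the best equilibrium payoff of a patient player who faces myopic opponents may stay far below his commitment payoff.

These results take the discount factors to be common knowledge. Maor and Solan (2015) dropped this assumption and characterized the beliefs under which grim trigger strategies form an equilibrium. In their analysis doubts about patience are an obstacle to cooperation, although they note that other strategies may do better than grim trigger. Here we do not restrict attention to grim trigger strategies, and we ask how much a patient player can obtain when the discount factors are the only private information.

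Consider the Prisoner's Dilemma that they study (Figure 1), with noisy monitoring. After each stage a public signal reports each player's action. The report on player 2 is wrong with probability $\frac1{10}$, and the report on player 1 is wrong with probability slightly below $\frac12$.

\begin{center}
\begin{tabular}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{$D$}&\multicolumn{1}{c}{$C$}\\ \cline{2-3}
$D$& $1,1$ & $4,0$\\ \cline{2-3}
$C$& $0,4$ & $3,3$\\ \cline{2-3}
\end{tabular}

\medskip
Figure 1: The stage game of Maor and Solan (2015).
\end{center}

If the discount factors are common knowledge and that of player 2 is at most $\frac34$, then both players always defect in every equilibrium, however patient player 1 is. Suppose instead that the discount factors are private and independent, with that of player 1 uniform on $[0,1)$ and that of player 2 uniform on $[\frac12,\frac34]$. Then there is a perfect Bayesian equilibrium in which every sufficiently patient type of player 1 gets more than 3, the payoff of mutual cooperation (Example \ref{ex pd}).

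Our main result is that this phenomenon is general, and that its size can be determined exactly. We assume that the discount factors are independent, that public lotteries are available, and that each player's action is statistically identified by a public signal of its own. Player 2 is either myopic, or forward looking and monitored with noise; each case carries a nondegeneracy condition. Let $W$ be the expected long-run payoff that player 1 would get if he were told player 2's discount factor and could then commit to any strategy. We prove the following.
\begin{itemize}
\item If player 1's discount factor has a density whose logarithm is integrable on $[0,1)$, then the highest equilibrium payoff of his type $\lambda$ converges to $W$ as $\lambda\to1$.
\item If in addition player 2 is myopic, then the set of equilibrium payoffs of type $\lambda$ converges to the interval between his worst one-shot equilibrium payoff and $W$, which is then his mixed Stackelberg payoff.
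\item Unbounded patience is essential. Suppose that player 2 is myopic, that player 1's actions are observed, and that his discount factor is bounded away from 1. Then his most patient type is subject to the complete information bound of Fudenberg, Kreps, and Maskin. In some games all his types are.
\end{itemize}
Repeating a one-shot equilibrium is always an equilibrium, so $W$ can only be claimed for the best equilibria.

The reason for the result is that a more patient type can serve as a commitment type for a less patient one. The more patient type needs a reason to keep his promises, and he finds it in the payoff that he gets by imitating types who are more patient still. Since there is no most patient type, this chain never ends. The difficulty is to prevent the losses along its infinitely many links from adding up. We design the play so that, whatever player 1 does, the payoff that is promised to him decreases in expectation over time. A type who imitates more patient types then does at least as well as they do, up to a cost of learning. When horizons double from one link to the next, these costs are summable.

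In the reputation results of Fudenberg and Levine (1989, 1992) a patient player imitates a type who is committed by assumption. Aoyagi (1996) and Celentani, Fudenberg, Levine, and Pesendorfer (1996) treat forward-looking opponents, using noise for the purpose for which we use it. Those bounds hold in all equilibria, but they need commitment types. The work closest to ours is Pei (2021), who studies trust games in which all types are rational and the cost of effort is private. He finds the highest equilibrium payoff of each type; it lies below the Stackelberg payoff, and approaches it as the lowest possible cost goes to 0. Weinstein and Yildiz (2016) replace commitment types in finitely repeated games by higher-order uncertainty about stage payoffs. In our model the stage game is common knowledge, so all types face the same temptation. Private discount factors appear in models of trust building, such as Ghosh and Ray (1996) and Kartal (2018). Neyman (1999) obtains cooperation in finitely repeated games whose length is not common knowledge. Cavounidis et al.\ (2025) study strategy profiles that are equilibria for all high discount factors at once, a requirement that shrinks the equilibrium set.

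Several of our tools are borrowed. Bounding the cost of learning by relative entropy is due to Gossner (2011). Playing a one-shot equilibrium whenever the player is ahead of a target appears in Fudenberg, Kreps, and Maskin (1990). Specifying a statistical test and leaving the behavior under the test to a fixed point follows Radner (1985) and Gossner (1995), and we resolve ties in the test in the manner of Simon and Zame (1990). Learning a good commitment against an impatient opponent by experimentation is studied by Haghtalab et al.\ (2022).

Section \ref{sec model} describes the model and Section \ref{sec char} states the results. The equilibrium is constructed in Section \ref{sec imitate}. Section \ref{sec examples} contains examples, and Section \ref{sec additional} discusses almost complete information and the limits of the analysis. The remaining proofs are in the appendices.

\section{The Model}
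\label{sec model}

There are two players, 1 (he) and 2 (she). When one of them is called $i$, the other is called $j$. Player $i$ has a finite set of actions $A_i$ and a payoff function $u_i$, extended to mixed actions by expectation. The discount factors $\lambda_1,\lambda_2$ are drawn independently from distributions $\mu_1,\mu_2$ on $[0,1)$. Player $i$ is told $\lambda_i$, which we call that player's \emph{type}.

Each stage $t=0,1,\ldots$ starts with a public lottery. The players then choose actions $a_1,a_2$, and public signals $y_1,y_2$ are drawn independently from distributions $\pi_1(\cdot\mid a_1)$ and $\pi_2(\cdot\mid a_2)$ on finite sets. Nothing else is observed. Each signal is possible under some action. We assume throughout that \emph{actions are identified}: for each $i$ the vectors $\pi_i(\cdot\mid a_i)$, $a_i\in A_i$, are linearly independent. Perfect monitoring, $y_i=a_i$, is a special case. We say that $\pi_i$ has \emph{full support} if all its entries are positive.

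A \emph{device} specifies, for every public past, a finite set of outcomes for the next lottery and their probabilities. A \emph{history} is the sequence of lottery outcomes and signals that precedes a choice of actions. Following Maor and Solan (2015), we call a function $s_i$ from histories to mixed actions a \emph{course of action}. The courses of action form a compact metrizable space in the product topology.

Given the device and a course of action of player $j$, player $i$ faces a dynamic programming problem whose states are the histories. We say that $s_i$ is a \emph{$\lambda$-best reply} if at every history it uses only actions that are optimal in this problem for the discount factor $\lambda$. Conditioning on one's own past actions cannot improve on such a reply. A $0$-best reply maximizes the current payoff at every history, so the case $\lambda_2=0$ describes a sequence of short-lived opponents.

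As in Milgrom and Weber (1985), a \emph{strategy} of player $i$ is a distribution $Q_i$ over pairs $(\lambda_i,s_i)$ whose first marginal is $\mu_i$. For a history $h$ at stage $t$, with earlier histories $h^k$ and signals $y^k$, put
\[
\rho(h\mid s_i):=\prod_{k<t}\pi_i\bigl(y_i^k\mid s_i(h^k)\bigr),\qquad
\rho(h\mid Q_i):=\int\rho(h\mid s_i)\,dQ_i .
\]
The probability of $h$ is the product of $\rho(h\mid Q_1)$, $\rho(h\mid Q_2)$, and the probabilities of its lottery outcomes. Hence the posterior on $(\lambda_i,s_i)$ is proportional to $\rho(h\mid s_i)\,dQ_i$, however player $j$ behaves. A course of action $\sigma_i$ \emph{represents} $Q_i$ if
\begin{equation}
\label{represent}
\rho(h\mid Q_i)\,\sigma_i(h)=\int\rho(h\mid s_i)\,s_i(h)\,dQ_i\qquad\hbox{for every }h.
\end{equation}
Thus $\sigma_i(h)$ is the action that player $j$ expects at $h$, and facing $Q_i$ is the same as facing $\sigma_i$.

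\begin{definition}
An \emph{equilibrium} consists of a device, strategies $Q_1,Q_2$, and courses of action $\sigma_1,\sigma_2$ that represent them, such that for each $i$ and $Q_i$-almost every $(\lambda_i,s_i)$, the course of action $s_i$ is a $\lambda_i$-best reply to $\sigma_j$.
\end{definition}

This is a Bayesian equilibrium in which the players optimize after every history. If $\pi_1$ and $\pi_2$ have full support, all beliefs are given by Bayes' rule and the equilibrium is perfect Bayesian. Otherwise, expectations about a player who has visibly deviated are unrestricted.

Given the device and $\sigma_2$, let
\[
\gamma(\lambda,s):=\E_{s,\sigma_2}\Bigl[(1-\lambda)\sum_{t\ge0}\lambda^tu_{1,t}\Bigr],\qquad
V(\lambda):=\max_s\gamma(\lambda,s),
\]
where $u_{1,t}$ is player 1's payoff at stage $t$. In an equilibrium, $V(\lambda)$ is the payoff of his type $\lambda$. We denote by $\mathcal E(\lambda)$ the set of values of $V(\lambda)$ over all equilibria. This set is an interval, because the first lottery can select between two equilibria. It contains $v_*$, the lowest payoff of player 1 in an equilibrium of the one-shot game.

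\section{Characterization of the Patient Player's Payoffs}
\label{sec char}

The benchmark is the case in which a bound on patience is commonly known. Let
\[
v^*:=\sup\Bigl\{\min_{a_1\in\mathrm{supp}\,\alpha_1}u_1(a_1,\alpha_2)\ \Big|\ \alpha_2\hbox{ is a one-shot best reply to }\alpha_1\Bigr\}.
\]
Fudenberg, Kreps, and Maskin (1990) showed that under complete information and perfect monitoring, a player who faces myopic opponents gets at most $v^*$. The following extension is proved in Appendix \ref{app bounded}.

\begin{theorem}
\label{thm bounded}
Suppose that $\lambda_2=0$, that $y_1=a_1$, and that the support of $\mu_1$ has a largest element $\bar\lambda<1$. Then $V(\bar\lambda)\le v^*$ in every equilibrium. If, moreover, some action guarantees player 1 at least $v^*$ in the one-shot game, then $V(\lambda)=v^*$ for every $\lambda$ in the support of $\mu_1$.
\end{theorem}

We next define what player 1 could get by committing. A \emph{plan} is a device together with a course of action of player 1. It is not required to be optimal for him.

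\begin{definition}
For $\delta\in[0,1)$, let $w_N(\delta)$ be the supremum, over all plans and all $\delta$-best replies of player 2, of player 1's expected average payoff in the first $N$ stages. The \emph{commitment payoff} against type $\delta$ is $w(\delta):=\lim_{N\to\infty}w_N(\delta)$.
\end{definition}

After any past, the continuations of a plan and of a best reply are again a plan and a best reply. Hence $Nw_N(\delta)$ is subadditive and the limit exists. Clearly $w\ge v_*$, and
\[
w(0)=\max\{u_1(\alpha_1,a_2)\mid a_2\hbox{ is a one-shot best reply to }\alpha_1\}
\]
is the mixed Stackelberg payoff. We impose one of two assumptions on player 2.

\begin{enumerate}
\item[(A1)] $\lambda_2=0$, and every action of player 2 that is a one-shot best reply to some mixed action is the unique best reply to some mixed action.
\item[(A2)] $\pi_2$ has full support, the function $\alpha_1\mapsto\max_{a_2}u_2(\alpha_1,a_2)$ is not constant, and $\mu_2$ has no atom at 0 or at a point of discontinuity of $w$.
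\end{enumerate}

The condition on best replies in (A1) holds for generic $u_2$. The second condition in (A2) says that player 1 can affect player 2's payoff, and it implies that $w$ is nondecreasing (Lemma \ref{lem audit}). So the last condition in (A2) holds for every atomless $\mu_2$, and for every commonly known $\lambda_2$ outside a countable set. Under either assumption we put
\[
W:=\int w(\delta)\,d\mu_2(\delta).
\]
The weight of the patient types of player 1 is measured by
\[
I(\lambda):=\int_\lambda^1\log\frac1{\mu_1([x,1))}\,dx\ \in[0,\infty].
\]

\begin{theorem}
\label{thm main}
Assume (A1) or (A2). For every $\ep>0$ there is $c>0$ such that for every $\mu_1$ there is an equilibrium in which
\[
V(\lambda)\ge W-\ep-c\bigl(\sqrt{1-\lambda}+I(\lambda)\bigr)\qquad\hbox{for every }\lambda\in[0,1).
\]
\end{theorem}

If $I$ is finite then $I(\lambda)\to0$ as $\lambda\to1$, so one equilibrium gives almost $W$ to all sufficiently patient types. Patient types may be very rare: $I$ is finite as soon as $\mu_1([x,1))\ge\exp(-(1-x)^{-a})$ near 1, for some $a<1$. Player 1's signal may be arbitrarily noisy, and the game with complete information need not have any equilibrium other than the repetition of a one-shot equilibrium.

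For an exact characterization we need $\mu_1$ to have no large gaps. Call $\mu_1$ \emph{thick} if the density $\varphi$ of its absolutely continuous part satisfies $\int_0^1|\log\varphi(x)|\,dx<\infty$. Every beta distribution is thick, and so is every mixture that gives positive weight to one.

\begin{theorem}
\label{thm limit}
Let $\mu_1$ be thick.
\begin{enumerate}
\item[(a)] Under (A1) or (A2), $\ \lim_{\lambda\to1}\sup\mathcal E(\lambda)=W$.
\item[(b)] Under (A1), $\mathcal E(\lambda)$ converges to $[v_*,w(0)]$ in the Hausdorff distance as $\lambda\to1$.
\end{enumerate}
\end{theorem}

Both ends of the interval in (b) come from imitation. The upper end is reached by imitating more patient types. The lower end cannot be crossed because player 1 can imitate types who are almost myopic. Theorem \ref{thm main} is proved in the next section, and Theorem \ref{thm limit} in Appendix \ref{app limit}.

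\section{Imitating More Patient Types}
\label{sec imitate}

In this section and in the appendices we normalize the payoffs so that $v_*=0$ and $|u_i|\le1$. In particular $0\le w\le1$. We fix a one-shot equilibrium that gives player 1 the payoff 0, and call it the \emph{static equilibrium}.

Because actions are identified, for every action $a_i$ there is a function $e_{a_i}$ of the signal $y_i$ whose expectation is 1 under $a_i$ and 0 under every other action. Put
\[
\hat u(y):=\sum_{a_1,a_2}u_1(a_1,a_2)\,e_{a_1}(y_1)\,e_{a_2}(y_2),\qquad B:=\max_y|\hat u(y)|.
\]
Then $\hat u$ is a public unbiased estimate of player 1's stage payoff.

We will divide time into blocks $n=0,1,\ldots$ of $N$ stages each, and write $\Lambda:=\lambda^N$. The weights $(1-\lambda)\lambda^t$ of the stages of block $n$ sum to $(1-\Lambda)\Lambda^n$, and differ from each other by at most $(1-\lambda)(1-\Lambda)\Lambda^n$. So if $\E R_n$ is player 1's expected average payoff in block $n$ under $s$, then
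\begin{equation}
\label{blocks}
\Bigl|\gamma(\lambda,s)-(1-\Lambda)\sum_n\Lambda^n\,\E R_n\Bigr|\le N(1-\lambda).
\end{equation}

In equilibrium player 2 will expect player 1 to follow a plan only approximately, and only for a while. We need plans that work under these conditions. An \emph{$N$-stage plan} consists of lotteries and of mixed actions of player 1 for the first $N$ stages, where lottery outcomes of probability zero are omitted.

\begin{definition}
\label{def secure}
An $N$-stage plan \emph{secures} a Borel function $g:[0,1)\to[-1,1]$ if there is $\eta>0$ with the following property. Take any plan that, in the first $N$ stages, uses the same lotteries and at every history uses a mixed action within $\eta$ of the given one. Then for every $\delta$ and every $\delta$-best reply to this plan, player 1's expected average payoff in the first $N$ stages is at least $g(\delta)$.
\end{definition}

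Write $g^+$ and $g^-$ for the positive and negative parts of $g$. The next lemma does not involve player 1's incentives. Its proof is in Appendix \ref{app plan}.

\begin{lemma}
\label{lem plan}
Assume (A1) or (A2). For every $\ep>0$ there are $N$ and an $N$-stage plan that secures a function $g$ with $\int g\,d\mu_2\ge W-\ep$ and $\int g^-d\mu_2\le\ep$. Under (A1) one can take $N=1$.
\end{lemma}

The main step is to turn such a plan into an equilibrium.

\begin{proposition}
\label{prop main}
Let $\kappa\in(0,1)$, and suppose that an $N$-stage plan secures a function $g$ with $\int g^-d\mu_2\le\kappa^2$. Suppose that $\pi_2$ has full support, or that $N=1$ and $\lambda_2=0$. Put $p:=\int g\,d\mu_2-4\kappa$. Then there is $c>0$ such that for every $\mu_1$ there is an equilibrium in which
\begin{equation}
\label{goal}
V(\lambda)\ge p-c\bigl(\sqrt{1-\lambda}+I(\lambda)\bigr)\qquad\hbox{for every }\lambda\in[0,1).
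\end{equation}
\end{proposition}

Theorem \ref{thm main} follows by taking $\kappa\le\ep/5$ and applying Lemma \ref{lem plan} with $\kappa^2$ in place of $\ep$. The rest of this section proves the proposition. The letter $c$ denotes constants that may change from line to line and depend only on the stage game, the signal distributions, the plan, $\eta$, and $\kappa$. After perturbing the plan slightly and halving $\eta$, we may assume that all its mixed actions are completely mixed.

\subsection{The Construction}

At the start of each block the device announces \emph{active}, \emph{idle}, or \emph{stop}. In an active block it then runs the lotteries of the $N$-stage plan. After \emph{stop} it makes no further announcements. The \emph{record} lists the announcements, and the lottery outcomes and signals of the active blocks. Let $\tau\le\infty$ be the block in which \emph{stop} is announced, and let $h_n$ be the record just before the announcement of block $\min\{n,\tau\}$. The announcement at the record $h$ is drawn from a distribution $r(h)$, which is determined below.

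A course of action is \emph{restricted} if it plays the static equilibrium outside the active blocks, and depends only on the record inside them. We consider strategies that use only restricted courses of action. The unrecorded stages then contribute the same factor to $\rho$ for all courses of action, so we define $\rho$ on records as the product over the recorded stages. If (\ref{represent}) holds for records then it holds for histories.

Against a restricted course of action, a player's continuation value depends only on the record and the stage number. In an unrecorded stage the player's action does not affect this value, so the static equilibrium action is optimal. Hence every type has a restricted course of action that is a best reply among all courses of action.

Let $s^*$ be the restricted course of action of player 1 that follows the plan in every active block. Given $Q_1,Q_2$, define for each record $h$ at the start of a block
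\[
L(h):=\frac{\rho(h\mid Q_1)}{\rho(h\mid s^*)},\qquad
\theta(h):=(1-\kappa)\,\E[g^+(\lambda_2)\mid h],\qquad
\Gamma(h):=\E[g(\lambda_2)\mid h]-\theta(h).
\]
When $\lambda_2=0$, the two conditional expectations are $g^+(0)$ and $g(0)$. The ratio $L$ compares the behavior of player 1, averaged over his types, with the plan. The number $\theta\in[0,1]$ is the payoff that is promised to him, and $\Gamma$ is the margin by which the plan covers this promise.

Let $X_n:=\theta(h_n)$ if $n<\tau$, and $X_n:=0$ otherwise. Let $R_n$ be the average of $\hat u$ over block $n$ if this block is active, and $R_n:=0$ otherwise. Then $\E R_n$ is player 1's expected average payoff in block $n$. The \emph{debt} owed to player 1 is
\[
Z_n:=\sum_{k<n}(X_k-R_k),
\]
which is a function of the record. At the start of block $n$, if play has not stopped earlier,
\begin{itemize}
\item \emph{stop} is permitted if $L(h_n)\ge1/\kappa$ or $\Gamma(h_n)\le\kappa^2$;
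\item \emph{active} is permitted if $L(h_n)\le1/\kappa$, $\Gamma(h_n)\ge\kappa^2$, and $Z_n\ge0$;
\item \emph{idle} is permitted if $L(h_n)\le1/\kappa$, $\Gamma(h_n)\ge\kappa^2$, and $Z_n\le0$.
\end{itemize}
At least one announcement is always permitted. The rule depends on the strategies, so we find the device and the strategies together. As an intermediate step we force the most patient types to follow $s^*$.

\begin{definition}
Let $b\in(0,1]$. A tuple $(r,Q_1,Q_2,\sigma_1,\sigma_2)$, with all courses of action restricted, is a \emph{$b$-equilibrium} if
\begin{enumerate}
\item[(i)] each $r(h)$ is concentrated on the permitted announcements;
\item[(ii)] $\sigma_i$ satisfies (\ref{represent}) on records, for $i=1,2$;
\item[(iii)] $Q_2$-almost surely, $s_2$ is a $\lambda_2$-best reply to $\sigma_1$;
\item[(iv)] $Q_1$-almost surely, $s_1$ is a $\lambda_1$-best reply to $\sigma_2$ if $\lambda_1<b$, and $s_1=s^*$ if $\lambda_1\ge b$.
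\end{enumerate}
\end{definition}

In a $1$-equilibrium no type is forced, so it is an equilibrium.

\begin{lemma}
\label{lem exist}
A $b$-equilibrium exists for every $b$. Every sequence of $b_k$-equilibria with $b_k\to1$ has a subsequence that converges to a $1$-equilibrium, and along it $V(\lambda)$ converges to its value in that equilibrium, for every $\lambda$.
\end{lemma}

\begin{proof}
Give $r$ and $\sigma_i$ the product topology and $Q_i$ the weak topology. Since the first marginal of $Q_i$ is fixed, the tuples form a compact, convex, metrizable subset of a locally convex space. If $f$ is bounded and Borel and $\psi$ is bounded and continuous, then
\begin{equation}
\label{cont}
Q_i\mapsto\int f(\lambda)\psi(\lambda,s)\,dQ_i\quad\hbox{is continuous},
\end{equation}
as one sees by approximating $f$ in $L^1(\mu_i)$ by bounded continuous functions. Hence $L,\theta,\Gamma$, and the debt at any fixed record are continuous in $(Q_1,Q_2)$. Here we use that $\rho(h\mid s^*)>0$, and that either $\rho(h\mid Q_2)>0$ or $\lambda_2=0$.

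Assign to each tuple the set of tuples $(r',Q_1',Q_2',\sigma_1',\sigma_2')$ in which every coordinate satisfies its condition in (i)--(iv) with respect to the unprimed tuple. This set is convex. It is nonempty, because choosing the first optimal action at each record of an active block gives a best reply that is Borel in $\lambda$.

We check that the correspondence has a closed graph. For (i) and (ii) this follows from continuity, since (i) is defined by weak inequalities. The value of each action at each record is continuous in $(\lambda,r,\sigma_j)$, being a locally uniform limit of finite-horizon values. So the relation ``$s$ is a $\lambda$-best reply to $\sigma_j$ under $r$'' is closed in $(\lambda,s,r,\sigma_j)$. Every point in the support of a weak limit is a limit of points in the supports of the approximating measures. This gives (iii). It also gives (iv), because by (\ref{cont}) the restrictions of $Q_1$ to $\{\lambda_1<b\}$ and to $\{\lambda_1\ge b\}$ depend continuously on $Q_1$. The Kakutani--Fan--Glicksberg theorem now yields a $b$-equilibrium.

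For the second claim take a convergent subsequence. The limit satisfies (i)--(iii) by the same argument. Applying the argument to the restriction of $Q_1$ to $\{\lambda_1<x\}$, for each $x<1$, shows that it satisfies (iv) with $b=1$. Finally, $V(\lambda)$ is continuous in $(r,\sigma_2)$.
\end{proof}

It remains to prove (\ref{goal}) in every $b$-equilibrium with $b<1$, with a constant that does not depend on $b$.

\subsection{Promises and Payoffs}

Fix a $b$-equilibrium with $b<1$. We write $\E_s$ for the expectation when player 1 follows the restricted course of action $s$ and player 2 follows $Q_2$. If player 1 draws his course of action from a distribution $G$, we write $\E_G$ and $\gamma(\lambda,G)$. The device and the functions $L,\theta,\Gamma$ remain those of the $b$-equilibrium.

\begin{lemma}
\label{lem promise}
For every restricted $s$ the sequence $\E_sX_n$ is nonincreasing. Moreover, $\E_{s^*}X_n\ge p$ for every $n$.
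\end{lemma}

\begin{proof}
The posterior on $\lambda_2$ is a martingale under every $s$, and the announcements do not change it. Since $X_{n+1}\le\theta(h_{n+1}){\bf1}_{\{n<\tau\}}$, the first claim follows.

For the second claim write $X_n=\theta(h_n)-\theta(h_n){\bf1}_{\{\tau\le n\}}$. The first term has expectation $(1-\kappa)\int g^+d\mu_2\ge\int g\,d\mu_2-\kappa$. If $\tau\le n$ then $L(h_n)\ge1/\kappa$ or $\Gamma(h_n)\le\kappa^2$. Under $s^*$ the likelihood ratio $L(h_n)$ has mean 1, so the first event has probability at most $\kappa$. Since $\Gamma(h)=\kappa\E[g^+\mid h]-\E[g^-\mid h]$, on the second event
\[
\theta(h_n)\le\E[g^+\mid h_n]\le\kappa+\E[g^-\mid h_n]/\kappa ,
\]
and the right-hand side has expectation at most $2\kappa$. Hence $\E_{s^*}X_n\ge\int g\,d\mu_2-4\kappa$.
\end{proof}

The next lemma says that player 1 never gets much more than he is promised, and that by imitating a set of types he gets almost all that they are promised.

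\begin{lemma}
\label{lem debt}
Under every restricted $s$ we have $Z_n\ge-B$ almost surely. If $G$ is $Q_1$ conditioned on a set of types of probability $m>0$, then
\[
\E_GZ_n\le c\bigl(1+\sqrt n+\log(1/m)\bigr).
\]
\end{lemma}

\begin{proof}
The debt decreases only in active blocks. Such a block starts with $Z_n\ge0$ and lowers the debt by at most $B$. This proves the first claim.

Let $P_G$, $P$, and $P^*$ be the laws of the record when player 1 uses $G$, $Q_1$, and $s^*$, respectively. If block $n$ is active, consider the conditional laws of its lottery outcomes and signals, given $h_n$ and the announcement. Let $K_n$ be the relative entropy of this law under $P_G$ with respect to the one under $P$, plus its relative entropy with respect to the one under $P^*$. For other blocks let $K_n:=0$.

The ratio $L$ changes only in active blocks. Such a block starts with $L\le1/\kappa$, and multiplies $L$ by a bounded factor because the plan is completely mixed. So $L(h_n)\le c$ almost surely. Also $\rho(h\mid G)\le\rho(h\mid Q_1)/m$. The chain rule for relative entropy gives
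\begin{equation}
\label{entropy}
\E_G\sum_{k<n}K_k=\E_G\Bigl[\log\frac{\rho(h_n\mid G)}{\rho(h_n\mid Q_1)}+\log\frac{\rho(h_n\mid G)}{\rho(h_n\mid s^*)}\Bigr]\le2\log\frac1m+c .
\end{equation}

Let $\bar R_n$ be the expectation of $R_n$ under $P_G$, given the record up to and including the announcement of block $n$. We claim that there is a constant $k_0>0$ such that
\begin{equation}
\label{good}
\hbox{if block $n$ is active and $K_n\le k_0$, then }\bar R_n\ge X_n .
\end{equation}
Indeed, by Pinsker's inequality the three conditional laws are then within $\sqrt{2k_0}$ of each other in total variation. Every history of the block at which actions are chosen has a conditional probability under $P^*$ that is bounded below by a positive constant. If $N=1$, this is because these histories are the outcomes of the plan's lottery. Otherwise it is because the plan is completely mixed and $\pi_2$ has full support. So for small $k_0$, at each of these histories the law of $y_1$ under $P$ is close to its law under $P^*$. Since actions are identified, $\sigma_1$ is then within $\eta$ of the plan throughout the block.

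The continuation of the device and of $\sigma_1$ is therefore a plan as in Definition \ref{def secure}. By (iii), player 2's continuation is almost surely a $\lambda_2$-best reply to it. Hence the conditional expectation of $R_n$ under $P$ is at least
\[
\E[g(\lambda_2)\mid h_n]=X_n+\Gamma(h_n)\ge X_n+\kappa^2 .
\]
It differs from $\bar R_n$ by at most $2B\sqrt{2k_0}$, which is below $\kappa^2$ for small $k_0$. This proves (\ref{good}). It follows that $X_n-\bar R_n\le(1+B)K_n/k_0$ in every active block.

Under $P_G$ the sequence $M_n:=\sum_{k<n}(\bar R_k-R_k)$ is a martingale with increments bounded by $2B$. The debt is 0 initially, is at most 1 just after an idle block, and is constant once play stops. Summing its increments since the last idle block, or since the start if there is none, we get
\[
Z_n\le1+\frac{1+B}{k_0}\sum_{k<n}K_k+2\max_{k\le n}|M_k| .
\]
By Doob's inequality $\E_G\max_{k\le n}|M_k|\le4B\sqrt n$. Together with (\ref{entropy}) this proves the lemma.
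\end{proof}

\begin{proof}[Proof of Proposition \ref{prop main}]
Define the discounted promise
\[
\Phi(\lambda,s):=(1-\Lambda)\sum_n\Lambda^n\,\E_sX_n,\qquad\Lambda=\lambda^N .
\]
By Lemma \ref{lem promise}, $\Phi(\lambda,s)$ is nonincreasing in $\lambda$, and $\Phi(\lambda,s^*)\ge p$. By (\ref{blocks}) and summation by parts,
\[
\Bigl|\Phi(\lambda,s)-\gamma(\lambda,s)-(1-\Lambda)^2\sum_n\Lambda^n\,\E_sZ_{n+1}\Bigr|\le N(1-\lambda).
\]
We have $1-\Lambda\le N(1-\lambda)$, and $(1-\Lambda)\sum_n\Lambda^n\sqrt{n+1}\le(1-\Lambda)^{-1/2}$ by Jensen's inequality. So Lemma \ref{lem debt} gives one constant $c$ such that, for all $\lambda$ and all $s$ and $G$ as in that lemma,
\begin{eqnarray}
\gamma(\lambda,s)&\le&\Phi(\lambda,s)+c(1-\lambda),\label{above}\\
\gamma(\lambda,G)&\ge&\int\Phi(\lambda,s)\,dG-c\Bigl(\sqrt{1-\lambda}+(1-\lambda)\log\frac1m\Bigr).\label{below}
\end{eqnarray}

Fix $\lambda$ with $I(\lambda)<\infty$, since otherwise (\ref{goal}) is void. For $k\ge0$ let $x_k:=1-2^{-k}(1-\lambda)$ and $m_k:=\mu_1([x_k,1))>0$. Let $G_k$ be $Q_1$ conditioned on $\{\lambda_1\ge x_k\}$, and put
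\[
p_k:=\int\Phi(\lambda_1,s)\,dG_k(\lambda_1,s),\qquad
\ep_k:=c\Bigl(\sqrt{1-x_k}+(1-x_k)\log\frac1{m_{k+1}}\Bigr).
\]
Thus $p_k$ is the average promise to the types in $[x_k,1)$, each evaluated at his own discount factor.

A type $x\in[x_k,x_{k+1})$ can imitate $G_{k+1}$. All the types that he imitates are more patient than he is. So (\ref{below}) and the monotonicity of $\Phi$ give
\begin{equation}
\label{link}
V(x)\ge\gamma(x,G_{k+1})\ge p_{k+1}-\ep_k .
\end{equation}
For $Q_1$-almost every $(x,s)$ with $x$ in this interval there are two possibilities. Either $s=s^*$, and then $\Phi(x,s)\ge p$. Or $\gamma(x,s)=V(x)$, and then $\Phi(x,s)\ge p_{k+1}-2\ep_k$ by (\ref{above}) and (\ref{link}). Since $p_k$ is an average of these values and of $p_{k+1}$,
\[
p_k\ge\min\{p,p_{k+1}\}-2\ep_k .
\]
For large $k$ we have $x_k\ge b$, and hence $p_k\ge p$. Backward induction gives $p_1\ge p-2\sum_{k\ge1}\ep_k$. By (\ref{link}) with $k=0$,
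\[
V(\lambda)\ge p-2\sum_{k\ge0}\ep_k .
\]
Now $\sum_k\sqrt{1-x_k}\le4\sqrt{1-\lambda}$. The interval $[x_{k+1},x_{k+2})$ has length $(1-x_k)/4$, and on it $\mu_1([x,1))\le m_{k+1}$. Therefore $\sum_k(1-x_k)\log(1/m_{k+1})\le4I(\lambda)$.

This proves (\ref{goal}) in every $b$-equilibrium with $b<1$, with a constant that depends neither on $b$ nor on $\mu_1$. Letting $b\to1$ and using Lemma \ref{lem exist}, we obtain an equilibrium that satisfies (\ref{goal}).
\end{proof}

\section{Examples}
\label{sec examples}

In the first example, deleting an arbitrarily small tail of $\mu_1$ removes the whole gain from incomplete information.

\begin{example}
\rm
A seller (player 1) chooses a quality, and a myopic buyer decides at the same time whether to buy. Monitoring is perfect, and the payoffs are given in Figure 2.

\begin{center}
\begin{tabular}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{Buy}&\multicolumn{1}{c}{Refuse}\\ \cline{2-3}
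High& $0,1$ & $-2,0$\\ \cline{2-3}
Low& $2,-1$ & $0,0$\\ \cline{2-3}
\end{tabular}

\medskip
Figure 2: A seller and a buyer.
\end{center}

Buying is a best reply if and only if High has probability at least $\frac12$. So (A1) holds, $v_*=v^*=0$, and $w(0)=1$. The action Low guarantees 0.

If $\mu_1$ is uniform on $[0,\bar\lambda]$ with $\bar\lambda<1$, then by Theorem \ref{thm bounded} every type in $[0,\bar\lambda]$ gets 0 in every equilibrium. If $\mu_1$ is uniform on $[0,1)$, then by Theorem \ref{thm limit} the set $\mathcal E(\lambda)$ converges to $[0,1]$.
\end{example}

We now verify the claims about the Prisoner's Dilemma that were made in the introduction.

\begin{example}
\label{ex pd}
\rm
In Figure 1 we have $u_i=1+3x_j-x_i$, where $x_i$ is the probability that player $i$ plays $C$. Player 2's signal is wrong with probability $\frac1{10}$, and player 1's with probability $e\in(0,\frac12)$.

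Let $\mu_1$ be uniform on $[0,1)$ and $\mu_2$ uniform on $[\frac12,\frac34]$, so that (A2) holds. Against type $\delta\ge\frac12$, player 1 can commit to play $C$ with probability $q=\frac5{12\delta}$ if her last signal was $C$, and to play $D$ otherwise. Cooperation then costs her 1 and returns $3\delta q\cdot\frac8{10}=1$, so it is a best reply always to cooperate. Hence $w(\delta)\ge4-\frac9{10}q\ge\frac{13}4$. By Theorem \ref{thm main}, for every $e$ there is an equilibrium in which all sufficiently patient types of player 1 get more than 3. It is perfect Bayesian, since both signals have full support.

Suppose now that $\lambda_1<1$ and $\lambda_2\le\frac34$ are commonly known. We show that nobody ever cooperates if $K:=e/(1-2e)$ exceeds an absolute constant. Subtract 1 from all payoffs, and consider only histories of positive probability. Let $U(h)$ be player 1's unnormalized continuation payoff. Since he can always defect, $U(h)\ge3x_2(h)\ge0$. Put $M:=\sup_hU(h)\le3/(1-\lambda_1)$ and $d:=M-U$. Then $0\le d\le M$, $\inf d=0$, and
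\begin{equation}
\label{pd}
d(h)=(1-\lambda_1)M-u_1(h)+\lambda_1\E[d(h')],
\end{equation}
where $h'$ is the next history and $u_1(h)\le3$ is his current expected payoff.

Suppose that $x_1(h)>0$. Let $d_C$ and $d_D$ be the expectations of $d(h')$ given that his signal is $C$ and $D$. Optimality of $C$ requires $\lambda_1(1-2e)(d_D-d_C)\ge1$. The signal $D$ has probability at least $e$, so $\lambda_1\E[d(h')]\ge K$. Hence $d(h)\ge K-3$. Also $K\le3\lambda_1/(1-\lambda_1)$, so $\lambda_1>\frac12$ if $K>3$.

Suppose that $x_2(h)>0$. Since player 2 can always defect, $\sum_{k\ge1}\lambda_2^k\,\E[x_1(h^{+k})\mid a_2=C]\ge\frac13$, where $h^{+k}$ is the history $k$ stages later. The terms with $k>11$ sum to less than $\frac16$, so one of the first eleven expectations is at least $\frac1{18}$. The law of her signal under any mixed action is at least $\frac19$ times its law under $C$. So for some $k\le11$ the event $x_1(h^{+k})>0$ has probability at least $\frac1{162}$. Iterating (\ref{pd}), we get for large $K$
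\[
d(h)\ge(1-\lambda_1)M-33+2^{-11}(K-3)/162\ge(1-\lambda_1)M .
\]
If $x_2(h)=0$ then $u_1(h)\le0$, and again $d(h)\ge(1-\lambda_1)M$. Since $\inf d=0$, we conclude that $M=0$. Thus $U\equiv0$, which forces $x_2\equiv0$ and then $x_1\equiv0$.
\end{example}

\section{Additional Results and Open Questions}
\label{sec additional}

\subsection{Almost Complete Information}

Maor and Solan (2015) ask whether the equilibria of the complete information game survive a small amount of incomplete information. Our bounds show that a small amount can also create very different equilibria.

\begin{proposition}
\label{prop almost}
Assume (A1) or (A2). Let $q(\lambda)\in(0,1)$ satisfy $(1-\lambda)\log q(\lambda)\to0$ as $\lambda\to1$. Consider the game in which $\lambda_1=\lambda$ with probability $1-q(\lambda)$, and $\lambda_1$ is uniform on $[0,1)$ otherwise. The supremum of the equilibrium payoffs of type $\lambda$ in this game converges to $W$ as $\lambda\to1$.
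\end{proposition}

\begin{proof}
Here $\mu_1(J)\ge q(\lambda)|J|$ for every interval $J$. Hence
\[
I(\lambda)\le(1-\lambda)\Bigl(1+\log\frac1{q(\lambda)(1-\lambda)}\Bigr)\to0 .
\]
The lower bound follows from Theorem \ref{thm main}, whose constant does not depend on $\mu_1$. The upper bound follows from inequality (\ref{upper}) in Appendix \ref{app limit}, in the same way as Theorem \ref{thm limit}(a).
\end{proof}

If $\lambda_2$ is commonly known, then with probability $1-q(\lambda)$ the true discount factors are common $(1-q(\lambda))$-belief in the sense of Monderer and Samet (1989). This is the first of the two notions of almost complete information in Maor and Solan (2015). The doubt $q(\lambda)$ may vanish at any rate that is slower than exponential in the horizon $1/(1-\lambda)$.

\subsection{Limits of the Analysis}

Theorem \ref{thm bounded} shows that some condition on the tail of $\mu_1$ is needed, but we do not know whether the finiteness of $I$ is the weakest one. Our proof uses the independence of the discount factors and of the two signals, which makes the posteriors public; it does not cover general belief spaces. When player 2 is forward looking, the noise in her signal ensures that all the promises and threats in the plan are tested, and we leave open the case in which she is perfectly monitored. Finally, when the signals do not have full support we do not claim that the equilibrium of Theorem \ref{thm main} is perfect Bayesian.

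\appendix

\section{Appendix: Proof of Lemma \ref{lem plan}}
\label{app plan}

We may assume that $\ep<\frac15$. Under (A1), let $(\alpha_1,a_2)$ attain $w(0)$. Move $\alpha_1$ slightly toward a mixed action to which $a_2$ is the unique best reply. Then $a_2$ is the unique best reply to the resulting mixed action, and to all mixed actions near it. This one-stage plan secures the function that equals $w(0)-\ep\ge-\ep$ at $0$ and $-1$ elsewhere, which proves the lemma in this case.

For (A2), put $\bar w_N(\delta):=\sup_{\delta'\le\delta}w_N(\delta')$. The sequence $N\bar w_N(\delta)$ is subadditive, so $\bar w_N(\delta)$ converges to $\bar w(\delta):=\inf_N\bar w_N(\delta)\ge w(\delta)$. We first show that a little extra patience of player 2 can be used to make her incentives strict.

\begin{lemma}
\label{lem audit}
Suppose that $\alpha_1\mapsto\max_{a_2}u_2(\alpha_1,a_2)$ is not constant. Let $0\le\delta_0<\delta_1<1$ and $\ep\in(0,1)$.
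\begin{enumerate}
\item $w(\delta_1)\ge\bar w(\delta_0)$. In particular $w$ is nondecreasing, and $w=\bar w$ at every point of continuity of $w$.
\item There is a neighborhood $O$ of $\delta_1$ such that, for every sufficiently large $T$, some $T$-stage plan secures the function that equals $\bar w(\delta_0)-\ep$ on $O$ and $-1$ elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose mixed actions $\alpha^+,\alpha^-$ of player 1 such that
\[
D:=\max_{a_2}u_2(\alpha^+,a_2)-\max_{a_2}u_2(\alpha^-,a_2)>0 .
\]
Put $q:=\delta_0/\delta_1$. Choose an integer $M$ with $2/(M(1-q))<\ep/8$, a number $0<\xi<\min\{1-q,\ep/16\}$, and $\zeta>0$ with $\zeta|e_{a_2}(y_2)|<\frac12$ for all $a_2,y_2$. There are $\delta\le\delta_0$, a plan $\sigma$, and a $\delta$-best reply $s$ under which player 1's expected average payoff in the first $M$ stages is $f\ge\bar w(\delta_0)-\ep/8$. A best reply is a mixture of pure best replies, so we may take $s$ pure. Let $\nu$ be the law, under $(\sigma,s)$, of the history at a stage that is chosen uniformly among the first $M$. It has finite support.

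We define a new plan with \emph{regular} stages and \emph{prize} stages. A regular stage is labelled publicly by a history $z$ of $\sigma$, and in it player 1 plays $\sigma(z)$. The first stage is regular, with a label drawn from $\nu$. After a regular stage with label $z$ and signals $y$, the device does one of three things.
\begin{itemize}
\item With probability $\delta/\delta_1$ the next stage is regular. Its label $z'$ extends $z$ by $y$ and by the outcome of the next lottery of $\sigma$.
\item With probability $\xi$ the next stage is a prize stage. The device publicly selects $\alpha^+$ with probability $\frac12+\zeta e_{s(z)}(y_2)$ and $\alpha^-$ otherwise, and player 1 plays the selected mixed action. The stage after it is regular, with a fresh label from $\nu$.
\item Otherwise the next stage is regular, with a fresh label from $\nu$.
\end{itemize}

Let $U(z)$ be player 2's unnormalized $\delta$-discounted value at $z$ against $\sigma$. Suppose that her $\delta_1$-discounted continuation values at the regular stages of the new plan are $U(\cdot)+k$, for a constant $k$. Then at the label $z$ the action $a_2$ yields
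\[
u_2(\sigma(z),a_2)+\delta\,\E[U(z')\mid a_2]+\delta_1\xi\zeta D\,{\bf1}_{\{a_2=s(z)\}}+k',
\]
where $k'$ does not depend on $z$ or $a_2$, and is an affine function of $k$ with slope in $[0,\delta_1]$. The sum of the first two terms is maximized at $s(z)$, where it equals $U(z)$. So the Bellman equation holds for the constant that solves $k=\delta_1\xi\zeta D+k'$. Hence, for type $\delta_1$, at every regular stage $s(z)$ is better than every other action by at least $\delta_1\xi\zeta D$.

Suppose that player 2 plays $s(z)$ at the regular stages. The \emph{age} of a regular stage is the number of extensions since the last fresh label. Given that the age is $a$, the label is distributed as the history under $(\sigma,s)$ at a uniform stage in $\{a,\ldots,a+M-1\}$. So player 1's conditional expected payoff is at least $f-2a/M$. Any given stage is a prize stage with probability at most $\xi$, and is a regular stage of age at least $a$ with probability at most $q^a$. Therefore his expected payoff in every stage is at least
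\[
f-\frac2{M(1-q)}-2\xi\ge\bar w(\delta_0)-\frac\ep2 .
\]
Since $\ep$ is arbitrary, $w(\delta_1)\ge\bar w(\delta_0)\ge w(\delta_0)$. This proves part 1.

For part 2, note that for discount factors near $\delta_1$, the value of an action at a history is approximated by its value in the problem that is truncated after $\ell$ further stages. The error tends to 0 as $\ell\to\infty$, uniformly over plans and histories. The truncated value is Lipschitz in the discount factor and in player 1's mixed actions during these $\ell$ stages, with a constant that does not depend on the history. Hence there are $\ell$, $\eta_0>0$, and a neighborhood $O$ of $\delta_1$, all independent of $T$, with the following property. If a plan uses the lotteries of the new plan and is within $\eta_0$ of it during the first $T$ stages, then every best reply of a type in $O$ plays $s(z)$ at all regular stages among the first $T-\ell$.

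Take any $T$ with $2\ell/T\le\ep/4$. Then take $\eta\le\eta_0$ so small that changing player 1's mixed actions by $\eta$ changes his expected $T$-stage average by at most $\ep/4$, against every course of action of player 2. With this $\eta$, the first $T$ stages of the new plan secure the required function.
\end{proof}

Now assume (A2). Since $w$ is monotone, it has countably many discontinuities. So there is a compact set $F\subset(0,1)$ of points of continuity of $w$ with $\mu_2(F)\ge1-\ep$. For each $\delta_1\in F$ choose $\delta_0<\delta_1$ with $w(\delta_0)\ge w(\delta_1)-\ep$, apply Lemma \ref{lem audit}, and shrink $O$ so that $w\le w(\delta_1)+\ep$ on it. By compactness we obtain open sets $O_1,\ldots,O_J$ that cover $F$, numbers $g_1\ge\cdots\ge g_J$, and $J$ plans of a common length $T$, such that plan $j$ secures $g_j$ on $O_j$, and $g_j\ge w-3\ep$ on $O_j$.

We combine these plans into a plan with $n$ rounds of $T$ stages each. Let $R$ denote the average of $\hat u$ in a round. The \emph{shortfall} of plan $j$ is the sum of $g_j-R$ over the rounds in which it has been used. Start with plan 1, and move from plan $j<J$ to plan $j+1$ as soon as the shortfall of plan $j$ exceeds $\ep n/J$.

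Let $\eta$ be the smallest of the tolerances of the $J$ plans. Consider a plan within $\eta$ of the combined plan, as in Definition \ref{def secure}, and a best reply of a type in $O_j$. In each round in which plan $j$ is used, the conditional expectation of $g_j-R$ is nonpositive. By Kolmogorov's maximal inequality for martingales, the probability that the shortfall of plan $j$ ever exceeds $\ep n/J$ is at most $B^2J^2/(\ep^2n)$. Outside this event only the plans $1,\ldots,j$ are used, and each has a shortfall of at most $\ep n/J+1+B$. The sum of $R$ over all rounds is then at least $ng_j-\ep n-J(1+B)$. So for large $n$ player 1's expected average payoff is at least $g_j-2\ep$.

The combined plan therefore secures the function $g$ that equals $w-5\ep$ on $F$ and $-1$ elsewhere. Since $0\le w\le1$, we have $\int g\,d\mu_2\ge W-7\ep$ and $\int g^-d\mu_2\le6\ep$. Replacing $\ep$ by $\ep/7$ completes the proof. \rule{0.5em}{0.5em}

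\section{Appendix: Proof of Theorem \ref{thm limit}}
\label{app limit}

By Jensen's inequality, every interval $J\subseteq[0,1)$ of positive length satisfies
\begin{equation}
\label{jensen}
\log\frac1{\mu_1(J)}\le\log\frac1{|J|}+\frac1{|J|}\int_J|\log\varphi| .
\end{equation}
Apply this to $J=[x,\frac{1+x}2]$ and integrate over $x\in[\lambda,1)$. By Fubini's theorem,
\[
I(\lambda)\le\int_\lambda^1\log\frac2{1-x}\,dx+2\log2\int_\lambda^1|\log\varphi| ,
\]
which tends to 0. Theorem \ref{thm main} therefore gives $\liminf_{\lambda\to1}\sup\mathcal E(\lambda)\ge W$.

Now fix any equilibrium and any $N$. Let $G$ be $Q_1$ conditioned on a set of types of probability $m>0$. Divide time into blocks of $N$ stages. Let $d_n$ be the total variation distance between the conditional laws of the lottery outcomes and signals of block $n$, given the public past, under $(G,Q_2)$ and under $(Q_1,Q_2)$. As in (\ref{entropy}), the chain rule and Pinsker's inequality give $\sum_n\E_Gd_n^2\le\log(1/m)$. By the Cauchy--Schwarz inequality,
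\begin{equation}
\label{merge}
(1-\Lambda)\sum_n\Lambda^n\,\E_Gd_n\le\sqrt{N(1-\lambda)\log(1/m)} .
\end{equation}

\emph{Part (a).} Fix $\xi\in(0,1)$, and let $G$ be $Q_1$ conditioned on $\lambda_1\in J:=[\lambda,\lambda+\xi(1-\lambda)]$. For $x\in J$ we have $(1-x)x^t\ge(1-\xi)(1-\lambda)\lambda^t$ for all $t$. So $|\gamma(x,s)-\gamma(\lambda,s)|\le2\xi$ for every $s$. Since $s$ is an $x$-best reply for $G$-almost every $(x,s)$, it follows that $V(\lambda)\le\gamma(\lambda,G)+4\xi$.

Let $R_n$ be the average of $\hat u$ in block $n$. From the start of this block, the device and $\sigma_1$ form a plan, to which player 2 plays a $\lambda_2$-best reply. So the conditional expectation of $R_n$ under $(Q_1,Q_2)$ is at most the posterior mean of $\bar w_N(\lambda_2)$. This posterior is the same under $(G,Q_2)$. Hence $\E_GR_n\le\int\bar w_N\,d\mu_2+2B\,\E_Gd_n$. By (\ref{blocks}) and (\ref{merge}),
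\begin{equation}
\label{upper}
V(\lambda)\le\int\bar w_N\,d\mu_2+4\xi+N(1-\lambda)+2B\sqrt{N(1-\lambda)\log\frac1{\mu_1(J)}} .
\end{equation}
This holds in every equilibrium and for every $\mu_1$ with $\mu_1(J)>0$. When $\mu_1$ is thick, (\ref{jensen}) shows that the last term tends to 0 as $\lambda\to1$. Let $\lambda\to1$, and then $\xi\to0$ and $N\to\infty$. We get $\limsup_{\lambda\to1}\sup\mathcal E(\lambda)\le\int\bar w\,d\mu_2$. This integral equals $W$: under (A1) because $\bar w(0)=w(0)$, and under (A2) by Lemma \ref{lem audit}.

\emph{Part (b).} The set $\mathcal E(\lambda)$ is an interval that contains $v_*$. By part (a), it remains to show that $\liminf_{\lambda\to1}\inf\mathcal E(\lambda)\ge v_*$.

Fix $\ep>0$. By compactness there is $\xi\in(0,\frac12)$ such that $u_1(\alpha_1,\alpha_2)\ge v_*-\ep$ whenever, in the one-shot game, $\alpha_1$ is within $4\xi$ of being optimal against $\alpha_2$, and $\alpha_2$ is a best reply to some $\alpha_1'$ with $\|\alpha_1-\alpha_1'\|\le\xi$. Let $G$ be $Q_1$ conditioned on $\lambda_1\le\xi$. This event has probability $m>0$ because $\mu_1$ is thick. Take $N=1$.

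Let $h$ be a history of positive probability under $(G,Q_2)$, and let $\alpha_1(h)$ be player 1's expected action at $h$ under $G$. For a type at most $\xi$, continuation payoffs can offset a current loss of at most $2\xi/(1-\xi)\le4\xi$. So $\alpha_1(h)$ is within $4\xi$ of being optimal against $\sigma_2(h)$. Since $\lambda_2=0$, the action $\sigma_2(h)$ is a best reply to $\sigma_1(h)$. Therefore
\[
u_1(\alpha_1(h),\sigma_2(h))\ge v_*-\ep-\tfrac2\xi\,\|\alpha_1(h)-\sigma_1(h)\| .
\]
Because actions are identified, the expectation of the last norm at stage $n$ is at most a constant times $\E_Gd_n$. By (\ref{merge}),
\[
V(\lambda)\ge\gamma(\lambda,G)\ge v_*-\ep-\frac{c'}{\xi}\sqrt{(1-\lambda)\log(1/m)},
\]
where $c'$ depends only on $\pi_1$. Letting $\lambda\to1$ and then $\ep\to0$ completes the proof. \rule{0.5em}{0.5em}

\section{Appendix: Proof of Theorem \ref{thm bounded}}
\label{app bounded}

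Fix an equilibrium, and let $\Omega$ be the support of $Q_1$. It is compact, and it projects onto the support of $\mu_1$. The best reply relation is closed, so $s$ is a $\lambda$-best reply for every $(\lambda,s)\in\Omega$.

We consider only histories of positive probability. Say that $(\lambda,s)\in\Omega$ is \emph{present} at $h$ if $\rho(h\mid s)>0$, and let $\lambda(h)$ be the supremum of the types present at $h$. This number cannot increase as the history grows. Since $\rho(h\mid\cdot)$ is continuous, $\rho(h\mid s)>0$ for some pair in $\Omega$ implies $\rho(h\mid Q_1)>0$. So a pair that is present at $h$ reaches, against $\sigma_2$, only histories of positive probability, and it is present at them.

Fix $T$. Put $v_t:=v^*$ for $t<T$ and $v_t:=1$ for $t\ge T$. For a history $h$ at stage $t$ define
\[
F(x,s,h):=\E_{s,\sigma_2}\Bigl[\sum_{k\ge0}x^k(u_{1,t+k}-v_{t+k})\ \Big|\ h\Bigr].
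\]
Subtracting the numbers $v_t$ does not affect best replies. On $[0,\bar\lambda]$ the function $F$ is Lipschitz in $x$ with constant $c':=2/(1-\bar\lambda)^2$. Comparing the coefficients of each stage payoff shows that
\begin{equation}
\label{abel}
F(x',s,h)=F(x,s,h)+(x'-x)\sum_{k\ge1}(x')^{k-1}\,\E_{s,\sigma_2}[F(x,s,h^{+k})\mid h],
\end{equation}
where $h^{+k}$ is the history $k$ stages after $h$. We claim that
\begin{equation}
\label{claim}
F(x,s,h)\le0\quad\hbox{whenever $(\lambda,s)$ is present at $h$ and $\lambda(h)\le x\le\bar\lambda$.}
\end{equation}
This is clear from stage $T$ on, and we proceed by backward induction. Suppose that it holds at all later stages, and that $f:=F(x,s,h)>0$ for such $x$ and $s$. By (\ref{abel}), $F(x',s,h)\ge f$ for every $x'\le x$. So every type that is present at $h$ can obtain at least $f$.

Since $\sigma_2(h)$ is a one-shot best reply to $\sigma_1(h)$, some action $a_1$ in the support of $\sigma_1(h)$ satisfies $u_1(a_1,\sigma_2(h))\le v^*$. Player 1's actions are observed, so all the histories $h'$ that immediately follow $h$ and $a_1$ have the same nonempty set of present pairs. Let $x'$ be their common value of $\lambda(h')$, and let $(\lambda',s')$ be one of these pairs. The action $a_1$ is optimal for type $\lambda'$ at $h$. Using the induction hypothesis at $h'$, we get
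\[
f\le u_1(a_1,\sigma_2(h))-v^*+\lambda'\,\E[F(\lambda',s',h')]
\le\lambda'\,\E[F(x',s',h')]+c'(x'-\lambda')\le c'(x'-\lambda').
\]
We can take $\lambda'$ arbitrarily close to $x'$, which contradicts $f>0$. This proves (\ref{claim}).

Let $T\to\infty$, so that (\ref{claim}) holds with $v_t\equiv v^*$. Applying it at the initial histories gives $\gamma(\bar\lambda,s)\le v^*$ for every $(\lambda,s)\in\Omega$. Taking $\lambda=\bar\lambda$ we get $V(\bar\lambda)\le v^*$.

Finally, suppose that some action guarantees $v^*$. Then $F(\lambda,s,h)\ge0$ for every $(\lambda,s)\in\Omega$ and every $h$. At the initial histories, (\ref{abel}) with $x=\lambda$ and $x'=\bar\lambda$ gives $F(\lambda,s,h)\le F(\bar\lambda,s,h)\le0$. Hence $V(\lambda)=v^*$ on the support of $\mu_1$. \rule{0.5em}{0.5em}

\end{document}
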